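# Fast recovery from a union of subspaces using only local projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a vector in a union of subspaces from noisy linear observations. Hegde, Indyk, and Schmidt showed that constant-factor head and tail projections for the model suffice. We show that such projections are needed only for the individual pieces of the vector, even if its division into pieces is unknown and projecting onto the whole model is NP-hard within any factor. Their theorem is the case of one piece. Our algorithm combines local estimates through a fractional tiling that is never rounded, at a cost nearly linear in the size of those estimates. It recovers block low-rank matrices with unknown blocks, and it recovers arbitrary $k$-histograms of any fixed dimension from $O(k\log d)$ observations. We also disprove the conjecture on which Hegde, Indyk, and Schmidt based 2D histogram recovery, and we prove the intended recovery result unconditionally and with a better running time.

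## 1 Introduction

A high-dimensional vector can often be estimated from few linear observations if it has low-dimensional structure, such as sparsity or low rank. Unions of subspaces give a common description of these structures and largely explain how many observations are needed. They say less about computation. Iterative recovery algorithms repeatedly project onto the model, and for many models this projection is slow or intractable.

Hegde, Indyk, and Schmidt [12] replaced the exact projection with two constant-factor approximations, a head projection and a tail projection. Both are still global. The tail projection must compete with every vector in the model, and the head projection must compete with differences of such vectors. These requirements are hard to meet when the data is *piecewise* structured and the pieces are unknown. Already for piecewise constant matrices, [12] obtains recovery only under a conjecture. On any single candidate piece, however, the projection is easy: it is an average, or a truncated SVD. So we ask: is it enough to project onto one piece at a time?

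We show that it is, for every family of candidate pieces and for arbitrary subspace models on them. We make three contributions:

1. We extend the main theorem of [12] from global to *local* approximate projections. The error guarantee and the iteration count keep their form, and the constants do not depend on the number of candidate pieces or on how they overlap.

2. We apply the theorem to block low-rank matrices and to histograms of any dimension. The partition need not be hierarchical.

3. We disprove Conjecture 1 of [12]. We then prove the 2D recovery result that it was meant to imply, and reduce the projection time from $\widetilde O(d^{1+\zeta})$ to $O(d\log^4 d)$.

**Outline of the paper.** Section 2 states our results. Section 3 presents the algorithm and its formal guarantees, and Section 4 derives the applications. The remaining proofs are in the appendices. Our results are theoretical, and we have not optimized constants.

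## 2 Our contributions

We observe
$$y=X\theta^*+e, \tag{1}$$
where $X\in\mathbb R^{n\times d}$ is known and $e$ is arbitrary. We want an estimate with $\|\hat\theta-\theta^*\|\le C\|e\|$ in the Euclidean norm. Running times count real arithmetic operations, and $T_X$ is the cost of a product with $X$ or $X^T$. The notation $\widetilde O$ hides polylogarithmic factors. For a complete recovery algorithm it also hides one factor $\log(2+\|\theta^*\|/\|e\|)$.

We use the terminology of [12]. A *subspace model* $\mathbb U$ is a nonempty set of subspaces, and $\mathcal M(\mathbb U)$ is their union. We write $\mathbb U\oplus\mathbb V=\{U+V: U\in\mathbb U,V\in\mathbb V\}$, and $\oplus^c\mathbb U$ for the $c$-fold sum. The orthogonal projection onto $U$ is $P_U$. The matrix $X$ has the *$(\mathbb U,\delta)$-subspace RIP* if $\big|\|Xv\|^2-\|v\|^2\big|\le\delta\|v\|^2$ on $\mathcal M(\mathbb U)$.

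**Definition 1** (Piecewise model)**.** *Let $R_1,\dots,R_N\subseteq[d]$ be nonempty sets, called cells, which may overlap or coincide. Let $P_j$ be the coordinate projection onto $R_j$. Cell $j$ carries a subspace model $\mathbb U_j$ in $\mathbb R^{R_j}$ and a weight $0<w_j\le K$. A tiling is a set $\Pi\subseteq[N]$ of total weight at most $K$ whose cells partition $[d]$. The piecewise model is*
$$\mathbb U=\Big\{\sum_{j\in\Pi}U_j:\ \Pi\text{ a tiling},\ U_j\in\mathbb U_j\Big\}.$$

Every subspace model is a piecewise model with the single cell $[d]$.

### 2.1 A framework for recovery with local projections

We ask for the two oracles of [12], but only on individual cells.

**Definition 2** (Local projections)**.** *Let $\mathbb U_{\mathcal T,j}$ and $\mathbb U_{\mathcal H,j}$ be subspace models in $\mathbb R^{R_j}$. Given $b\in\mathbb R^{R_j}$:*

- *A local tail projection returns $\mathcal T_j(b)=P_Ub$ for some $U\in\mathbb U_{\mathcal T,j}$, such that $\|b-\mathcal T_j(b)\|\le c_{\mathcal T}\|b-v\|$ for all $v\in\mathcal M(\mathbb U_j)$.*
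- *A local head projection returns $\mathcal H_j(b)=P_Ub$ for some $U\in\mathbb U_{\mathcal H,j}$, such that $\|\mathcal H_j(b)\|\ge c_{\mathcal H}\|P_Vb\|$ for all $V\in\mathbb U_j\oplus\mathbb U_{\mathcal T,j}$.*

The following is our main result. Its formal version is Theorem 12.

**Theorem 3** (informal)**.** *Let $\mathbb U$ be a piecewise model with local projections of any fixed ratios $c_{\mathcal T}\ge1$ and $0<c_{\mathcal H}\le1$. Let $X$ satisfy the RIP of Definition 11 with a small enough constant. For every $\theta^*\in\mathcal M(\mathbb U)$, the algorithm* Local-IHT *reaches $\|\hat\theta-\theta^*\|\le C\|e\|$ in $O(\log(2+\|\theta^*\|/\|e\|))$ iterations. An iteration uses one product with each of $X$ and $X^T$, a constant number of calls to each local projection, and $\widetilde O(\sum_j|R_j|)$ further time.*

With one cell, our RIP assumption follows from that of [12], and we obtain [12, Theorems 5 and 17]. With many cells, it concerns a model other than $\oplus^c\mathbb U$. Even so, $O(K)$ Gaussian observations satisfy it when the weights count degrees of freedom (Proposition 13).

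The estimate $\hat\theta$ need not belong to the model. This freedom matters, because a global tail projection cannot in general be built from local ones.

**Proposition 4.** *Consider cells of unit weight, each carrying the line of constant vectors. Fix any $c,c_{\mathcal T}\ge1$. Given the cells, $K$, and $b$, it is NP-hard to find at most $cK$ cells whose indicator vectors span a subspace within distance $c_{\mathcal T}\operatorname{dist}(b,\mathcal M(\mathbb U))$ of $b$.*

In these instances the local projections are just averages.

### 2.2 Block low-rank matrix recovery

Our first application combines the two models studied in [12]. Let $d=d_1^2$. Suppose that a $d_1\times d_1$ matrix is partitioned into contiguous rectangular blocks, where block $i$ has size $p_i\times q_i$ and rank $r_i$. We call $\sum_i\big(r_i(p_i+q_i)+4\log_2d\big)$ the *complexity* of this description. The matrix itself may have full rank.

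**Theorem 5.** *A Gaussian matrix with $n=O(K)$ rows has the following property with probability at least $1-e^{-K}$. Every matrix with a description of complexity at most $K$ can be recovered from (1) with error $C\|e\|$ in time $\widetilde O(\operatorname{poly}(d))$. The algorithm is given neither the blocks nor their ranks.*

Not knowing the partition therefore costs a constant factor and $O(\log d)$ observations per block. For one block, we do not improve the running time of [12].

### 2.3 Histogram recovery

A *$k$-histogram* on $[d_1]^\gamma$, where $d=d_1^\gamma$, is constant on each part of a partition into at most $k$ axis-parallel boxes. Let $\mathbb B_k$ be the corresponding subspace model.

**Theorem 6.** *Fix $\gamma$. There is a random matrix $X$ with $n=O(k\log d)$ and $T_X=O(d\log d+k^2\operatorname{polylog}d)$ such that, with high probability, every $k$-histogram can be recovered from (1) with error $C\|e\|$ in time $\widetilde O(T_X+d)$.*

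The wavelet approach discussed in [12] uses $O(k\log^\gamma d)$ observations. The dynamic program of [12] searches over hierarchical partitions, which arise from recursive binary splits. For $\gamma=3$, refining a partition into a hierarchical one can require $\Omega(k^{4/3})$ boxes [13].

For $\gamma=2$, Conjecture 1 of [12] would imply that an $O(k)$-histogram subspace captures a constant fraction of any sum of two $k$-histograms. This is false.

**Theorem 7.** *Let $L\ge1$ be an integer and $k=L(L+1)^L$. On some square grid there is a nonzero $h\in\mathcal M(\mathbb B_k\oplus\mathbb B_k)$ such that*
$$\|P_Uh\|^2\le\frac{5+3c_1}{L}\,\|h\|^2\qquad\text{for all }c_1>0\text{ and }U\in\mathbb B_{c_1k}.$$

Recovery is nevertheless possible under the ordinary RIP for sums of histograms.

**Theorem 8.** *Let $\gamma=2$, and let $X$ be any matrix with the $(\oplus^4\mathbb B_{6k},1/400)$-subspace RIP. A deterministic algorithm recovers every $k$-histogram with error $C\|e\|$ in $O(\log(2+\|\theta^*\|/\|e\|))$ iterations, each of cost $O(T_X+d\log^4d)$. A Gaussian matrix with $O(k\log(2d/k))$ rows satisfies the assumption with high probability.*

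### 2.4 Related work

Blumensath [3] analyzed projected gradient descent for general unions of subspaces. Head and tail projections were used for structured sparsity in [11] and extended to subspace models in [12], which is the work closest to ours. Later papers treat CoSaMP [20], inexact projections [9], generalized projections [14], and an $\ell_1$-type RIP for low-rank matrices [8]. Each uses a projection or selection oracle for the whole model. We know of no earlier guarantee for arbitrary piecewise models that uses only local oracles.

The approximate dynamic program behind the histogram projections of [12] is due to Muthukrishnan, Poosala, and Suel [16]. It loses a factor $O(1/\zeta^2)$ in the number of rectangles and takes time $O(d^{1+\zeta})$. Our version loses a factor 4 and takes time $O(d\log^3d)$. Optimization over hierarchical partitions is also used for denoising by Chatterjee and Goswami [5]. Diakonikolas, Li, and Schmidt [7] study the different problem of learning histogram densities from samples.

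Several of our tools are standard. We measure errors in an atomic norm [4]. We bound this norm by Maurey's empirical method [17], with a sampling scheme modeled on the rounding of Shmoys and Tardos [19]. Our local step is a matching pursuit form of the head boosting in [11, 12]. Splitting an interval in two at its coarsest dyadic point is a familiar device for range queries [1].

## 3 An algorithm for recovery with local projections

A *fractional tiling* is a vector $x\in\mathbb R_{\ge0}^N$ with
$$\sum_jx_jP_j=I\qquad\text{and}\qquad\sum_jx_jw_j\le K.$$
Algorithm 1 keeps a global estimate $\hat\theta$ and a local estimate $\theta_j$ for every cell. After each gradient step, it updates the local estimates and averages them according to the cheapest fractional tiling. Throughout, $m=\lceil(4+4c_{\mathcal T})^4/c_{\mathcal H}^2\rceil$.

**Algorithm 1** Local-IHT

```
 1  function Local-IHT(y, X, t)
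 2      θ̂ ← 0, and θ_j ← 0 for every j
 3      repeat t times
 4          b ← θ̂ + Xᵀ(y − Xθ̂)
 5          θ_j ← T_j(θ_j + Pursuit(j, P_j b − θ_j))     for every j
 6          f_j ← ‖P_j b − θ_j‖² − ‖P_j(b − θ̂)‖²         for every j
 7          x ← a fractional tiling minimizing Σ_j x_j f_j
 8          θ̂ ← θ̂ + Σ_j x_j (θ_j − P_j θ̂)
 9      return θ̂

10  function Pursuit(j, g)
11      for i ← 0, …, m − 1
12          z_i ← projection of g onto span(h_0, …, h_{i−1})
13          h_i ← H_j(g − z_i)
14      return the z_i for which ‖h_i‖ is smallest
```

A fractional tiling need not be a mixture of tilings, and it may use far more cells than any tiling does. The key observation is that the *error* of the new estimate is still an average of simple vectors of comparable norm. Each of them is a sum of local errors $\theta_j-P_j\theta^*$ over a few cells, which may overlap and need not cover $[d]$. The next model contains these vectors.

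**Definition 9** (Overlay model)**.** *Let $\mathbb W_j=\mathbb U_j\oplus\mathbb U_{\mathcal T,j}\oplus(\oplus^m\mathbb U_{\mathcal H,j})$. The overlay model $\mathbb V$ consists of the subspaces*
$$\Big(\sum_{j\in S}P_j\Big)U+\sum_{j\in S}W_j,$$
*where $U\in\mathbb U$, $W_j\in\mathbb W_j$, and $S$ is a multiset of indices of total weight at most $3K$.*

**Theorem 10.** *Let $\kappa=3c_{\mathcal T}+15$ and $\delta\le1/(5\kappa)$. Assume that:*

- *$y=X\theta^*+e$ with $\theta^*\in\mathcal M(\mathbb U)$ for a piecewise model $\mathbb U$.*
- *Every cell has local projections as in Definition 2.*
- *$X$ has the $(\mathbb V\oplus\mathbb V,\delta)$-subspace RIP.*

*Then the output of* Local-IHT$(y,X,t)$ *satisfies*
$$\|\hat\theta-\theta^*\|\le2^{1-t}\|\theta^*\|+2\kappa\sqrt{1+\delta}\,\|e\|. \tag{2}$$

Line 7 is a linear program. To make it fast, we solve it only to the constant accuracy $\varepsilon=10^{-5}$. A small part of the old error then survives each iteration, and its description becomes longer each time. We account for this with a sequence of RIP conditions that weaken geometrically.

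**Definition 11** (Graded RIP)**.** *Let $s=\varepsilon^{-2}$. Let $\mathcal Q$ be the set of matrices $\alpha I+\frac1s\sum_{j\in S}\pm P_j$, where $\alpha\in\{0,1\}$ and $S$ is a multiset of weight at most $3sK$. Put*
$$\mathbb V_0=\mathbb V,\qquad \mathbb V_{l+1}=\{QV:Q\in\mathcal Q,\ V\in\mathbb V_l\}.$$
*The matrix $X$ has the graded RIP with constant $\delta$ if it has the $(\mathbb V_l\oplus\mathbb V_l,2^l\delta)$-subspace RIP for every $l\ge0$.*

**Theorem 12.** *In the setting of Theorem 10, suppose that $X$ has the graded RIP with constant $\delta$. Then line 7 can be replaced by a procedure running in time $\widetilde O(\sum_j|R_j|)$ so that (2) still holds. More precisely, the procedure uses polylogarithmically many products with the $d\times N$ incidence matrix of the cells and its transpose, and $\widetilde O(N+d)$ other operations.*

For a single cell, all matrices in $\mathcal Q$ are multiples of $I$. The graded RIP then follows from the RIP on $\oplus^{2m}(\mathbb U_1\oplus\mathbb U_{\mathcal T,1}\oplus\mathbb U_{\mathcal H,1})$, which is the assumption of [12, Theorem 17]. Appendix A proves both theorems.

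## 4 Recovery of block low-rank matrices and histograms

To apply Theorem 12, we need to know how many observations the graded RIP takes. Appendix B proves the following bound.

**Proposition 13.** *Suppose that $w_j\ge\log_2(2N)$ for all $j$, and that $\mathcal M(\mathbb W_j)$ lies in the image of a polynomial map of degree at most 2 in $O(w_j)$ variables. Then a matrix with $n=O(K/\delta^2)$ rows and independent $\mathcal N(0,1/n)$ entries has the graded RIP with constant $\delta\in(0,1)$, with probability at least $1-e^{-K}$.*

*Proof of Theorem 5.* Introduce a cell for every $p\times q$ rectangle and every rank $0\le r\le\min(p,q)$. Give it the model of matrices of rank at most $r$ and the weight $r(p+q)+4\log_2d$. Discard cells of weight above $K$. Then $N\le d^3$.

The approximate SVDs of [12, Theorem 18], with ranks $r$ and $2r$, supply the local projections. As in [12], a union bound handles their failure probability. Matrices in $\mathcal M(\mathbb W_j)$ have rank at most $(2m+2)r$, so they have the form $AB^T$ with $O(r(p+q))$ variables. Now apply Proposition 13 and Theorem 12. □

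The same argument applies to piecewise polynomials of fixed degree on an unknown triangulation of a square grid. Three half-planes cut out only $d^{O(1)}$ different cells, so $O(k\log d)$ observations suffice for $k$ triangles.

For histograms, we first reduce the number of cells. Label the grid lines of an axis $0,\dots,d_1$. The *center* of an interval $[a,b]$ is its integer point of largest 2-adic valuation, where $0$ has valuation $\infty$. It is unique, since between two integers of equal valuation lies one of larger valuation. An interval is *anchored* if its center is an endpoint, and a box is anchored if all its sides are.

Cutting an interval at its center gives at most two anchored intervals. Moreover, each point is the non-center endpoint of $O(\log d)$ anchored intervals, because the centers on either side of it have distinct valuations. Hence there are $O(d\log^\gamma d)$ anchored boxes, and every box is a disjoint union of at most $2^\gamma$ of them.

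*Proof of Theorem 6.* Take the anchored boxes as cells, each with the line of constant vectors and weight $\log_2(2N)$. Set $K=2^\gamma k\log_2(2N)$. This model contains all $k$-histograms.

With exact local projections, line 5 sets $\theta_j$ to the mean of $b$ on $R_j$, which we store as one number. Prefix sums give all box sums of a vector in time $O(N+d)$. Difference arrays form a linear combination of box indicators in the same time. These two operations implement lines 5, 6, and 8, as well as the products in Theorem 12. Appendix B.2 constructs $X$. □

## References

[1] N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.

[2] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 1997.

[3] T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inf. Theory*, 2011.

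[4] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

[5] S. Chatterjee and S. Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.*, 2021.

[6] F. d'Amore and P. G. Franciosa. On the optimal binary plane partition for sets of isothetic rectangles. *Inf. Process. Lett.*, 1992.

[7] I. Diakonikolas, J. Li, and L. Schmidt. Fast and sample near-optimal algorithms for learning multidimensional histograms. arXiv:1802.08513.

[8] S. Foucart and S. Subramanian. Iterative hard thresholding for low-rank recovery from rank-one projections. arXiv:1810.11749.

[9] M. Golbabaee and M. E. Davies. Inexact gradient projection and fast data driven compressed sensing. arXiv:1706.00092.

[10] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

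[11] C. Hegde, P. Indyk, and L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2015.

[12] C. Hegde, P. Indyk, and L. Schmidt. Fast recovery from a union of subspaces. In *NIPS*, 2016.

[13] J. Hershberger, S. Suri, and C. D. Tóth. Binary space partitions of orthogonal subdivisions. *SIAM J. Comput.*, 2005.

[14] A. Joundi, Y. Traonmilin, and J.-F. Aujol. From sparse recovery to plug-and-play priors, understanding trade-offs for stable recovery with generalized projected gradient descent. arXiv:2512.07397.

[15] F. Krahmer and R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.*, 2011.

[16] S. Muthukrishnan, V. Poosala, and T. Suel. On rectangular partitionings in two dimensions: algorithms, complexity and applications. In *ICDT*, 1999.

[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

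[18] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

[19] D. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.*, 1993.

[20] T. Tirer and R. Giryes. Generalizing CoSaMP to signals from a union of low dimensional linear subspaces. arXiv:1703.01920.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In *FOCS*, 2001.

## A Proofs for recovery with local projections

We use the atomic norm of a subspace model and its dual:
$$\|v\|_{\mathbb V}=\inf\Big\{\sum_i\|v_i\|:\ v=\sum_iv_i,\ v_i\in\mathcal M(\mathbb V)\Big\},\qquad\|\xi\|_{\mathbb V}^*=\sup_{V\in\mathbb V}\|P_V\xi\|.$$
For $v$ in the span of the model, $\|v\|\le\|v\|_{\mathbb V}$ and $|\langle\xi,v\rangle|\le\|\xi\|^*_{\mathbb V}\|v\|_{\mathbb V}$.

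Under the $(\mathbb V\oplus\mathbb V,\delta)$-subspace RIP, the symmetric form $I-X^TX$ has norm at most $\delta$ on each $V+V'$. Applying this to each term of a decomposition gives the first bound below. The second follows from $\|XP_V\|\le\sqrt{1+\delta}$.
$$\|(I-X^TX)v\|_{\mathbb V}^*\le\delta\|v\|_{\mathbb V},\qquad\|X^Te\|_{\mathbb V}^*\le\sqrt{1+\delta}\,\|e\|. \tag{3}$$
We will also use that $D^2\le\alpha D+\beta^2$ implies $D\le\alpha+\beta$ for nonnegative numbers.

Fix a tiling $\Pi$ with $P_j\theta^*\in\mathcal M(\mathbb U_j)$ for all $j\in\Pi$. At the start of an iteration, let
$$r=\hat\theta-\theta^*,\qquad\rho=\|r\|_{\mathbb V},\qquad a^2=\sum_{j\in\Pi}\|\theta_j-P_j\theta^*\|^2,\qquad\Phi=\max\{\rho,2a\}.$$
Primes denote these quantities at the end of the iteration. Initially $\Phi=2\|\theta^*\|$. Put $\xi=b-\theta^*=(I-X^TX)r+X^Te$ and $\sigma=\|\xi\|^*_{\mathbb V}$. By (3),
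$$\sigma\le\delta\rho+\sqrt{1+\delta}\,\|e\|. \tag{4}$$

### A.1 The local step

The local estimates improve on the cells of $\Pi$. On other cells we use only that $\theta_j\in\mathcal M(\mathbb U_{\mathcal T,j})$.

**Lemma 14.** $a'\le a/4+(c_{\mathcal T}+2)\sigma$.

*Proof.* Let $\sigma_j=\sup_{W\in\mathbb W_j}\|P_W\xi\|$. Any subspaces $W_j\in\mathbb W_j$, $j\in\Pi$, are mutually orthogonal, and their sum lies in a member of $\mathbb V$. Hence
$$\sum_{j\in\Pi}\sigma_j^2\le\sigma^2. \tag{5}$$

Fix $j\in\Pi$ and let $v=P_j\theta^*-\theta_j\in\mathcal M(\mathbb U_j\oplus\mathbb U_{\mathcal T,j})$. The input of Pursuit is $g=v+P_j\xi$. Define $z_m$ as in line 12. Since $\langle g-z_i,h_i\rangle=\|h_i\|^2$, we have $\|z_{i+1}\|^2\ge\|z_i\|^2+\|h_i\|^2$. Also $\|z_m\|\le\|v\|+\sigma_j$. So the index chosen in line 14 satisfies $\|h_i\|\le(\|v\|+\sigma_j)/\sqrt m$.

Write $z=z_i$ and $\tau=1/(4+4c_{\mathcal T})$, so that $1/(c_{\mathcal H}\sqrt m)\le\tau^2$. Using $g-z\perp z$, the head guarantee, and $v-z\in\mathcal M(\mathbb W_j)$, we get
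$$\begin{aligned}\|v-z\|^2&=\langle g-z,v\rangle-\langle\xi,v-z\rangle\\&\le\|h_i\|\,\|v\|/c_{\mathcal H}+\sigma_j\|v-z\|\\&\le\tau^2(\|v\|+\sigma_j)^2+\sigma_j\|v-z\|.\end{aligned}$$
Thus $\|v-z\|\le\tau(\|v\|+\sigma_j)+\sigma_j$. The left side is the distance from $\theta_j+z$ to $P_j\theta^*$, and the tail projection multiplies it by at most $1+c_{\mathcal T}$. The new local error is therefore at most $\|v\|/4+(c_{\mathcal T}+2)\sigma_j$. Take the Euclidean norm over $j\in\Pi$ and apply (5). □

### A.2 Sampling from a fractional tiling

The sampling in this subsection occurs only in the analysis.

**Lemma 15.** *Let $x\ge0$ and $\sum_jx_jw_j\le2K$. There is a random multiset $S$, always of weight at most $3K$, such that for all vectors $v_1,\dots,v_N$,*
$$\mathbb E\sum_{j\in S}v_j=\sum_jx_jv_j,\qquad\mathbb E\Big\|\sum_{j\in S}v_j-\sum_jx_jv_j\Big\|^2\le\sum_jx_j\|v_j\|^2.$$

*Proof.* Starting at $0$, place consecutive intervals of lengths $x_j$ in order of nonincreasing weight. For each integer $i\ge0$, draw an independent uniform point of $[i,i+1)$. If it lands in the interval of $j$, add $j$ to $S$.

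The expected multiplicity of $j$ is $x_j$, which gives the mean. By independence, the variance is at most the sum of the second moments of the draws, which is $\sum_jx_j\|v_j\|^2$. The first draw has weight at most $K$. By the ordering, each later draw has weight at most the expected weight of the preceding draw. So the total is at most $K+\sum_jx_jw_j$. □

From now on, let $u_j=\theta_j-P_j\theta^*$ be the local errors after line 5, and set
$$M=\sum_jx_jP_j,\qquad q=\sum_jx_ju_j,\qquad D^2=\sum_jx_j\|u_j\|^2.$$

**Lemma 16.** *If $x\ge0$, $\sum_jx_jw_j\le2K$, and $M\preceq2I$, then $\|q\|_{\mathbb V}\le2D$.*

*Proof.* Cauchy–Schwarz in each coordinate gives $\|q\|^2\le2D^2$. For $S$ as in Lemma 15, the vector
$$\sum_{j\in S}u_j=\sum_{j\in S}\theta_j-\Big(\sum_{j\in S}P_j\Big)\theta^*$$
lies in $\mathcal M(\mathbb V)$ and has mean $q$. Therefore
$$\|q\|_{\mathbb V}\le\mathbb E\Big\|\sum_{j\in S}u_j\Big\|\le\sqrt{\|q\|^2+D^2}\le2D.\qquad\square$$

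### A.3 Convergence of Local-IHT

*Proof of Theorem 10.* Expanding lines 6 and 8 gives
$$f_j=\|u_j\|^2-2\langle\xi,u_j\rangle-\|P_jr\|^2+2\langle\xi,P_jr\rangle,\qquad r'=(I-M)r+q. \tag{6}$$
For $j\in\Pi$ we have $u_j\in\mathcal M(\mathbb W_j)$, so (5) implies
$$\sum_{j\in\Pi}|\langle\xi,u_j\rangle|\le\sigma a'. \tag{7}$$
Let $E=a'+\sigma$ and $\Delta=\sum_jx_jf_j-\sum_{j\in\Pi}f_j$. Substituting (6) into $\Delta$, and then using (7) and Lemma 16, yields
$$D^2\le4\sigma D+E^2+\langle r,(M-I)r\rangle+2\langle\xi,(I-M)r\rangle+\Delta. \tag{8}$$

In Algorithm 1 we have $M=I$. We also have $\Delta\le0$, because the indicator of $\Pi$ is a fractional tiling. Hence $D\le a'+5\sigma$ and $\rho'\le2a'+10\sigma$. By Lemma 14, both $\rho'$ and $2a'$ are at most $a/2+(2c_{\mathcal T}+14)\sigma$. In particular,
$$\Phi'\le0.3\,\Phi+\kappa\sigma. \tag{9}$$
With (4) and $\kappa\delta\le0.2$, this gives $\Phi'\le\Phi/2+\kappa\sqrt{1+\delta}\,\|e\|$. Induction and $\|r\|\le\Phi$ prove (2). □

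### A.4 Approximate fractional tilings

We use the parallel algorithm for mixed packing and covering.

**Fact 17** ([22])**.** *Fix $\varepsilon\in(0,1)$. Given nonnegative matrices $G$ and $H$, one can either find $x\ge0$ with $Gx\le(1+\varepsilon)\mathbf 1$ and $Hx\ge\mathbf 1$, or correctly report that no $x\ge0$ satisfies $Gx\le\mathbf 1$ and $Hx\ge\mathbf 1$. Given the column maxima of $G$, the algorithm takes polylogarithmically many rounds. Each round uses $O(1)$ products with $G$, $H$, and their transposes, and other work linear in the number of rows and columns.*

Let $f_j^+$ and $f_j^-$ be the positive and negative parts of $f_j$, and let $F=\max_jf_j^-$.

**Lemma 18.** *Within the time stated in Theorem 12, one can find $x\ge0$ with $I\preceq M\preceq(1+\varepsilon)I$, $\sum_jx_jw_j\le2K$, and*
$$\Delta\le3\varepsilon\sum_{j\in\Pi}|f_j|+\varepsilon F.$$

*Proof.* For parameters $A,B\ge0$, apply Fact 17 to the constraints
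$$M\preceq I,\qquad\sum_jx_jw_j\le K,\qquad\sum_jx_jf_j^+\le A,\qquad M\succeq I,\qquad\sum_jx_jf_j^-\ge B.$$
These are packing and covering constraints because $M$ is diagonal. If $A=0$, delete that constraint and the variables with $f_j>0$. If $B=0$, delete the last constraint.

Try $B=0$ and all values $B=\varepsilon F(1+\varepsilon)^i\le NF$ with $i\ge0$. The candidates for $A$ are $0$ and the numbers $f_j^+(1+\varepsilon)^i$ with $1\le(1+\varepsilon)^i\le2N$, in sorted order. Discard $B$ if the solver fails on the largest candidate. Otherwise, use bisection to find a candidate on which it succeeds and whose predecessor, if any, is reported infeasible. Return the cheapest solution found. This takes $O(\log^2(2N))$ calls.

Let $A^*=\sum_{j\in\Pi}f_j^+$ and $B^*=\sum_{j\in\Pi}f_j^-$. One tried value satisfies $(1-\varepsilon)B^*-\varepsilon F\le B\le B^*$. For this $B$, every $A\ge A^*$ is feasible. Some candidate lies in $[A^*,(1+\varepsilon)A^*]$, so bisection ends with $A\le(1+\varepsilon)A^*$. The resulting solution costs at most $(1+\varepsilon)^2A^*-(1-\varepsilon)B^*+\varepsilon F$, which proves the claim. □

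*Proof of Theorem 12.* Use Lemma 18 in line 7. Define the graded norm and its dual by
$$\|v\|_{\mathrm g}=\inf\Big\{\sum_i2^{l_i}\|v_i\|:\ v=\sum_iv_i,\ v_i\in\mathcal M(\mathbb V_{l_i})\Big\},\qquad\|\xi\|_{\mathrm g}^*=\sup_{l\ge0}2^{-l}\|\xi\|^*_{\mathbb V_l},$$
and redefine $\rho=\|r\|_{\mathrm g}$ and $\sigma=\|\xi\|^*_{\mathrm g}$.

The models $\mathbb V_l$ are nested because $I\in\mathcal Q$. For unit vectors $u\in\mathcal M(\mathbb V_l)$ and $v\in\mathcal M(\mathbb V_{l'})$, the graded RIP thus gives $|\langle u,(I-X^TX)v\rangle|\le2^{l+l'}\delta$. It also gives $\|Xu\|\le2^l\sqrt{1+\delta}$. So (3) and (4) hold in the new norms. Since $\|v\|\le\|v\|_{\mathrm g}\le\|v\|_{\mathbb V}$ and $\|\xi\|^*_{\mathbb V}\le\|\xi\|^*_{\mathrm g}$, Lemmas 14 and 16 and relations (6)–(8) remain valid as well.

We need two properties of the graded norm. First, if $Q\in\mathcal Q$ has operator norm at most 1, then
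$$\|Qv\|_{\mathrm g}\le2\|v\|_{\mathrm g}. \tag{10}$$
This applies to each $P_j$ and to each $\sum_{j\in\Pi}\pm P_j$. Second,
$$\|(I-M)v\|_{\mathrm g}\le4\varepsilon\|v\|_{\mathrm g}. \tag{11}$$
To prove (11), draw independent multisets $S_1,\dots,S_s$ from Lemma 15, and let $Q=I-\frac1s\sum_i\sum_{j\in S_i}P_j\in\mathcal Q$. Then $\mathbb EQ=I-M$, and
$$\mathbb E\|Qv\|^2\le\|(I-M)v\|^2+\tfrac1s\langle v,Mv\rangle\le3\varepsilon^2\|v\|^2.$$
For $v\in\mathcal M(\mathbb V_l)$ we get $\|(I-M)v\|_{\mathrm g}\le2^{l+1}\mathbb E\|Qv\|\le4\varepsilon\,2^l\|v\|$. Summing over a decomposition gives (11).

Next we bound $\Delta$. By (6), (7), and (10),
$$\sum_{j\in\Pi}|f_j|\le a'^2+2\sigma a'+\rho^2+4\sigma\rho\le3(E^2+\rho^2).$$
Every $u_j$ lies in $\mathcal M(\mathbb V)$, so $\|u_j\|^2-2\langle\xi,u_j\rangle\ge-\sigma^2$. Therefore $F\le\sigma^2+\rho^2+4\sigma\rho\le3(E^2+\rho^2)$, and Lemma 18 gives $\Delta\le12\varepsilon(E^2+\rho^2)$.

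Substituting this and (11) into (8), we obtain
$$D^2\le4\sigma D+E^2+\varepsilon\rho^2+8\varepsilon\sigma\rho+\Delta\le4\sigma D+E^2+17\varepsilon(E^2+\rho^2).$$
Hence $D\le4\sigma+E+\sqrt{17\varepsilon}\,(E+\rho)$. With $\varepsilon=10^{-5}$, relations (6) and (11) and Lemma 16 give
$$\rho'\le4\varepsilon\rho+2D\le0.03\,\rho+2.03\,E+8\sigma.$$
Lemma 14 gives $E\le\Phi/8+(c_{\mathcal T}+3)\sigma$. So (9) holds again, and (2) follows as before. □

### A.5 Hardness of global projections

*Proof of Proposition 4.* For every constant $c$, it is NP-hard to distinguish set systems in which $K$ sets partition the universe from those in which no $cK$ sets cover it. This result is due to Bellare, Goldwasser, Lund, and Russell; see [2] for this formulation.

Use the sets as cells, and let $b$ be the all-ones vector. In the first case $b\in\mathcal M(\mathbb U)$. The returned indicators must then span $b$, so their cells cover the universe. In the second case no output is a cover. □

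## B Sample complexity

### B.1 Gaussian matrices

*Proof of Proposition 13.* A multiset of weight $O(K)$ has $O(K/\log(2N))$ elements. So there are $e^{O(K)}$ choices for a tiling, for a multiset in Definition 9, and for a matrix in $\mathcal Q$. Once these choices are fixed, a vector of $\mathcal M(\mathbb V_l\oplus\mathbb V_l)$ is a linear function of vectors from the sets $\mathcal M(\mathbb W_j)$, over cells of total weight $O(K)$. Hence $\mathcal M(\mathbb V_l\oplus\mathbb V_l)$ is covered by $e^{O((l+1)K)}$ images of maps of degree at most 2 in $p=O(K)$ variables.

Let $\varphi$ be one such map. The half-spaces $\{g:\langle g,\varphi(z)\rangle>0\}$, $z\in\mathbb R^p$, are defined by one inequality of degree at most 2 in $z$. They therefore have VC dimension $O(p)$ [10]. Under any probability measure, such a class has $\eta$-nets of size $(2/\eta)^{O(p)}$ [21, Section 8.3].

The Gaussian measure of the symmetric difference of two of these half-spaces is the angle between their normals divided by $\pi$. So the unit vectors $\varphi(z)/\|\varphi(z)\|$ also have Euclidean $\eta$-nets of size $(2/\eta)^{O(p)}$. By Dudley's inequality, their Gaussian width is $O(\sqrt K)$.

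For a set of unit vectors of Gaussian width $\omega$, the matrix deviation inequality [21, Section 9.1] bounds $\sup_v\big|\|Xv\|-1\big|$ by $O((\omega+u)/\sqrt n)$ with probability at least $1-2e^{-u^2}$. Take $u^2$ to be a large multiple of $(l+1)K$, and take a union bound over the maps $\varphi$. With probability at least $1-e^{-2(l+1)K}$, all unit vectors of $\mathcal M(\mathbb V_l\oplus\mathbb V_l)$ then satisfy
$$\big|\|Xv\|-1\big|\le\tfrac{\delta}{3}\sqrt{l+1}.$$
This implies $\big|\|Xv\|^2-1\big|\le(l+1)\delta\le2^l\delta$. Since $K\ge1$, the failure probabilities sum to at most $e^{-K}$. □

### B.2 Histograms

In Theorem 6 we have $K=O(k\log d)$, and $\mathbb V_l\oplus\mathbb V_l$ consists of $e^{O((l+1)K)}$ subspaces of dimension $O(K)$. Let $l_0$ be a large multiple of $\log d$.

A subsampled Hadamard matrix $\Psi$ with random column signs and $K\operatorname{polylog}d$ rows preserves, with high probability, the norms of $e^{O(K\log d)}$ given vectors to any fixed relative accuracy [18, 15]. Applying this to nets of the subspaces gives the $(\mathbb V_{l_0}\oplus\mathbb V_{l_0},\delta/4)$-subspace RIP.

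Let $X=G\Psi$, where $G$ is Gaussian with $O(K)$ rows. The argument of Appendix B.1, applied to the images under $\Psi$, bounds the distortion of $G$ at level $l$ by $2^l\delta/4$. This proves the graded RIP for $l\le l_0$. For $l>l_0$ it holds because $1+\|X\|^2\le d^{O(1)}\le2^l\delta$ with high probability. Multiplying by the two factors gives the stated $T_X$.

For Theorem 8, each rectangle indicator is a signed sum of at most four indicators of rectangles with a corner at the origin. There are $d$ such rectangles. If $96k\le d$, then $\oplus^4\mathbb B_{6k}$ is covered by $\binom d{96k}$ subspaces of dimension $96k$. The usual net argument shows that $O(k\log(2d/k))$ Gaussian rows suffice. If $96k>d$, then $O(d)=O(k)$ rows suffice.

## C 2D histograms

We use two geometric facts. First, every partition of a square into $k$ rectangles has a hierarchical refinement with at most $4k$ rectangles [6]. Second, a rectangle with $h$ disjoint rectangular holes can be cut into at most $3h+1$ rectangles. To do so, extend the vertical sides of each hole until they meet another hole or the boundary. Counting the resulting rectangles by their left walls charges three to each hole and one to the boundary.

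### C.1 A nearly-linear time dynamic program

Call a partition *anchored* if it arises from the square by repeatedly splitting an anchored rectangle into two anchored rectangles. The square itself is anchored, since both its sides have center $0$.

**Lemma 19.** *Every hierarchical partition into $J$ rectangles has an anchored refinement with at most $4J$ rectangles. Given a cost for each anchored rectangle, a cheapest anchored partition can be found in time $O(d\log^3d)$.*

*Proof.* Cut each rectangle of the hierarchy at the centers of its two sides. This gives at most four anchored *parts*. It suffices to show that anchored splits turn the parts of a node into the parts of its children.

Suppose a side $[a,b]$ with center $z$ is split at $c$. If $c=z$, there is nothing to do. By symmetry assume $c<z$, and let $z'$ be the center of $[a,c]$. The interval $[c,b]$ still has center $z$, so $[z,b]$ is unchanged. We must divide $[a,z]$ into $[a,z']$, $[z',c]$, and $[c,z]$. Split first at $z'$ and then at $c$, skipping degenerate splits. The intermediate interval $[z',z]$ has center $z$, so it is anchored.

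The dynamic program has one state per anchored rectangle and one transition per anchored split. Along one axis, a split is a triple of points in which every pair bounds an anchored interval. The point of smallest valuation is the non-center endpoint of two of these intervals. So there are $O(d_1\log^2d)$ triples. The other side of the rectangle can be chosen in $O(d_1\log d)$ ways. □

For a partition $\Pi$, let $b_\Pi$ be the result of averaging $b$ on each rectangle, and let $\operatorname{cost}(\Pi)=\|b-b_\Pi\|^2$. This is a sum of rectangle costs, each computable in constant time from prefix sums.

**Lemma 20.** *In time $O(d\log^4d)$ one can find a distribution on at most two anchored partitions such that $\mathbb E|\Pi|\le16k$ and*
$$\mathbb E\operatorname{cost}(\Pi)\le(1+1/d)\,\|b-\theta\|^2\qquad\text{for every $k$-histogram }\theta.$$

*Proof.* Let $k'=16k$, and let $\mathrm{OPT}$ be the least cost of an anchored partition with at most $k'$ rectangles. By [6] and Lemma 19, $\mathrm{OPT}\le\|b-\theta\|^2$.

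Let $\beta$ be the smallest possible maximum rectangle cost in such a partition. We find it by bisection over the sorted rectangle costs, using Lemma 19 to minimize the number of rectangles under each threshold. Then $\beta\le\mathrm{OPT}\le k'\beta$. If $\beta=0$, we return the partition just found.

Otherwise, let $\Pi_\lambda$ minimize $\operatorname{cost}(\Pi)+\lambda|\Pi|$. Then
$$\operatorname{cost}(\Pi_\lambda)\le\mathrm{OPT}+\lambda(k'-|\Pi_\lambda|). \tag{12}$$
At $\lambda=2k'\beta$, this forces $|\Pi_\lambda|\le k'$. At $\lambda=0$ the cost is zero, because the partition into single entries is anchored. Since $\beta>0$, this forces $|\Pi_0|>k'$.

After $O(\log d)$ bisection steps we have $\lambda_1<\lambda_2\le\lambda_1+\beta/(k'd)$ with $|\Pi_{\lambda_1}|>k'\ge|\Pi_{\lambda_2}|$. Mix these two partitions so that the mean size is $k'$. Averaging (12) bounds the mean cost by $\mathrm{OPT}+(\lambda_2-\lambda_1)k'\le(1+1/d)\,\mathrm{OPT}$. □

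### C.2 The recovery guarantee

In this subsection, let $\mathbb V=\mathbb B_{6k}\oplus\mathbb B_{6k}$. One of the partitions in Lemma 20 may be very large, so we need the following bound.

**Lemma 21.** *If $g$ is a hierarchical $J$-histogram and $\theta$ is a $k$-histogram, then $\|g-\theta\|_{\mathbb V}\le2\sqrt{1+J/k}\,\|g-\theta\|$.*

*Proof.* Traverse the tree of $g$ from the leaves upward. Whenever the subtree of a node has at least $k$ unassigned leaves, mark the node and assign those leaves to it. Finally, mark the root and assign it any remaining leaves. At most $1+J/k$ nodes are marked, and each receives at most $2k$ leaves.

The leaves assigned to a node fill its rectangle, except for holes at its nearest marked descendants. Each marked node is a hole at most once. So these regions can be cut into at most $4(1+J/k)$ rectangles $Q$ in total.

For each $Q$, the vector $g\mathbf 1_Q$ is a $(2k+4)$-histogram and $\theta\mathbf 1_Q$ is a $(k+4)$-histogram. Hence $(g-\theta)\mathbf 1_Q\in\mathcal M(\mathbb V)$. These vectors are orthogonal and sum to $g-\theta$, so Cauchy–Schwarz gives the claim. □

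*Proof of Theorem 8.* Start from $\hat\theta=0$. In each iteration, form $b=\hat\theta+X^T(y-X\hat\theta)$, apply Lemma 20, and compute the weighted average $\hat\theta'=\mathbb E\,b_\Pi$.

Let $\xi=b-\theta^*$, $\sigma=\|\xi\|^*_{\mathbb V}$, and $D^2=\mathbb E\|b_\Pi-\theta^*\|^2$. By Lemma 21 and Cauchy–Schwarz,
$$\|\hat\theta'-\theta^*\|_{\mathbb V}\le2\sqrt{17}\,D\le9D.$$
Every coordinate vector is a 5-histogram, so $\|\xi\|^2\le d\sigma^2$. Expanding the guarantee of Lemma 20 with $\theta=\theta^*$ gives
$$D^2\le2\langle\xi,\hat\theta'-\theta^*\rangle+\|\xi\|^2/d\le18\sigma D+\sigma^2.$$
Thus $D\le19\sigma$. By (3) with $\delta=1/400$,
$$\|\hat\theta'-\theta^*\|_{\mathbb V}\le171\sigma\le\tfrac12\|\hat\theta-\theta^*\|_{\mathbb V}+172\|e\|.$$
After $t$ iterations, the error is at most $2^{-t}\|\theta^*\|+344\|e\|$. The number of Gaussian rows was bounded in Appendix B.2. □

### C.3 A counterexample to the conjecture

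The construction spreads the energy of $h$ equally over $L$ scales. Rectangles that capture different scales efficiently must cross one another, so a partition cannot use them together.

*Proof of Theorem 7.* Let $B=L+1$, and let $T$ be a large integer. Divide the grid into horizontal bands numbered $1,\dots,B^L-1$. A band has *level* $j\in[L]$ if $B^{j-1}$ is the largest power of $B$ dividing its number. There are $n_j=LB^{L-j}$ bands of level $j$, and we give each of them $H_j=B^LT^{2j}$ rows. Let $d_1$ be the total height, which is divisible by $B^L$. Rescale the horizontal axis to $[0,1)$. This multiplies all squared norms by the same factor.

Let $\phi_j(x)=(-1)^{\lfloor B^jx\rfloor}$ and $a_j=(n_jH_j)^{-1/2}$. Define
$$f=\sum_{i=1}^La_i\phi_i\ \text{ everywhere},\qquad g=\sum_{i<j}a_i\phi_i\ \text{ on bands of level }j.$$
Then $f$ is constant on $B^L\le k$ vertical strips, and $g$ is constant on $\sum_jn_jB^{j-1}\le k$ rectangles. Put $h=f-g$.

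Let $h_0$ equal $a_j\phi_j$ on bands of level $j$. Then $\|h_0\|^2=L$. Since $a_{j+1}/a_j=\sqrt B/T$, we have $\|h-h_0\|=o(1)$ as $T\to\infty$ with $L$ fixed.

Consider a partition into at most $c_1k$ rectangles. Cut each into at most three, so that every resulting rectangle either lies in one band or spans only whole bands. Refining can only increase the norm of the projection. Let $Q$ be one of these rectangles, with horizontal side $I$. Let $j$ be the highest level that $Q$ meets, $\mu$ the number of level-$j$ bands it meets, and $Q'$ its intersection with those bands.

We have $|Q\setminus Q'|/|Q|\le B^L/T^2$. By Cauchy–Schwarz,
$$\sum_Q\frac1{|Q|}\Big(\int_{Q\setminus Q'}h_0\Big)^2\le\frac{B^L}{T^2}\|h_0\|^2=o(1).$$
Since $|\int_I\phi_j|\le\min\{|I|,B^{-j}\}$, we also have
$$\frac1{|Q|}\Big(\int_{Q'}h_0\Big)^2\le\frac{\mu}{n_j}\min\{|I|,B^{-j}\}. \tag{13}$$

If $\mu=1$, the right side of (13) is at most $1/k$. These rectangles contribute at most $3c_1$ in total.

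If $\mu\ge2$, then $Q$ spans $m_Q\ge(\mu-1)B^{j-1}\ge\mu B^{j-1}/2$ whole bands. So (13) is at most $2m_Q|I|/(LB^{L-1})$. The rectangles are disjoint, which gives $\sum_Qm_Q|I|\le B^L$. These rectangles contribute at most $2B/L\le4$.

By the triangle inequality, every $U\in\mathbb B_{c_1k}$ satisfies $\|P_Uh\|\le\sqrt{4+3c_1}+o(1)$, while $\|h\|=\sqrt L+o(1)$. The error terms do not depend on $U$ or $c_1$. A sufficiently large $T$ therefore proves the claim for all $c_1\le L$. For $c_1>L$ the claim is trivial. □
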